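# On a short proof of the comparison theorem for preconditioned Jacobi and Gauss–Seidel methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noutsos and Tzoumas [J. Comput. Appl. Math. 188 (2006) 89–106] compared six Jacobi and Gauss–Seidel type iteration matrices that arise when prescribed off-diagonal entries of a diagonally dominant Z-matrix are eliminated by a preconditioner $I+S$. We give a short proof of their theorem. It applies to every nonsingular M-matrix $A$ with unit diagonal and every $S\ge0$ with $(I+S)A\le I$. All comparisons between preconditioned and unpreconditioned methods follow from one observation about a single relaxation step, which needs no eigenvector, irreducibility or perturbation argument. The strict inequalities, for irreducible $A$ and $S\ne0$, and the equality statement are also proved, and their precise meaning is settled.

*MSC:* 65F10

*Keywords:* Jacobi and Gauss–Seidel methods; M-matrices; Preconditioning; Comparison theorems

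## 1. Introduction and preliminaries

We are concerned with the iterative solution of

$$Ax=b,\qquad A=I-B,\qquad B=L+U, \tag{1.1}$$

where $A\in\mathbb R^{n,n}$, $n\ge2$, and $L,U\ge0$ are strictly lower and strictly upper triangular. Throughout we assume $\rho(B)<1$, that is, $A$ is a nonsingular M-matrix with unit diagonal. Irreducibly diagonally dominant Z-matrices with unit diagonal are of this kind [13]. Inequalities between matrices or vectors are entrywise, and $x>0$ means that every component is positive.

Milaszewicz [8] accelerated the Jacobi and Gauss–Seidel methods by first eliminating the off-diagonal entries of one column of $A$. Gunawardena et al. [5] eliminated the first superdiagonal instead, and Hadjidimos et al. [6] extended both constructions. Noutsos and Tzoumas [9, Theorems 2.1 and 3.1] allowed an arbitrary entry, or set of entries, in each row. Their proof expands the preconditioned matrix into triangular parts and evaluates the expansion at a Gauss–Seidel eigenvector. It treats reducible matrices by perturbation and uses comparison results of Marek and Szyld [7] and Woźnicki [15].

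Wang and Song [14] and Song [11] later studied general nonnegative preconditioners for the AOR method, which includes Jacobi and Gauss–Seidel. The most economical argument known to us is that of [11, Lemma 3.2, Theorems 3.1 and 3.2]. It also rests on an expansion into triangular parts, a positive eigenvector in the irreducible case and a passage to the limit in the reducible one.

Here all three steps are avoided. We relax one coordinate at a time and note that each relaxation preserves the inequality $Ax\ge0$, and that on such vectors the preconditioned relaxation gives the smaller result. This is Lemma 2.1, and it handles Jacobi and Gauss–Seidel together.

The ingredients are classical. Products of nonnegative relaxation matrices underlie the theory of multiplicative Schwarz methods of Benzi et al. [1]. Monotone comparison of iterates goes back at least to Ortega and Rheinboldt [10]; see also Bertsekas and Tsitsiklis [3]. Gemignani and Poloni [4] compare splittings by diagonal scaling and by inequalities between matrix powers. Lemma 2.2 is a form of the Stein–Rosenberg theorem [12,13], proved here for completeness. Our contribution is the short route to the theorem of [9], not the general inequality for preconditioned methods, which is in [11,14].

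We use three standard facts about a square matrix $X\ge0$ (see [2,13]).

* **(F1)** $X$ has a nonnegative eigenvector for $\rho(X)$. If $X$ is irreducible, every nonnegative eigenvector is positive.
* **(F2)** If $Xw\ge\alpha w$ with $0\ne w\ge0$, then $\rho(X)\ge\alpha$. Consequently no principal submatrix of $X$ has spectral radius greater than $\rho(X)$.
* **(F3)** If $u>0$, then $\rho(X)=\lim_{k\to\infty}\|X^ku\|_\infty^{1/k}$. This is Gelfand's formula, since $\|X^ku\|_\infty/\|X^k\|_\infty$ lies between $\min_i u_i$ and $\max_i u_i$ whenever $X^k\neq0$.

Section 2 proves the theorem under two sign conditions, which hold when one entry per row is eliminated. Section 3 verifies them for several entries per row. Section 4, which the main proof does not need, examines the equality and strictness statements more closely.

## 2. Preconditioners eliminating one entry per row

For a preconditioner $I+S$ put

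$$\widetilde A=(I+S)A,\qquad B'=I-\widetilde A=B-SA=B+SB-S. \tag{2.1}$$

To eliminate the entry $a_{ik_i}$, $k_i\ne i$, from each row $i$, one takes $s_{ik_i}=b_{ik_i}$ and sets the other entries of $S$ to zero. Then $b'_{ik_i}=0$ and

$$b'_{ij}=b_{ij}+b_{ik_i}b_{k_ij},\qquad j\ne k_i. \tag{2.2}$$

Hence

$$S\ge0,\qquad B'\ge0. \tag{2.3}$$

The rest of this section uses nothing about $S$ except (2.3).

Write $B'=L'+D+U'$ for the strictly lower triangular, diagonal and strictly upper triangular parts, with $D=\operatorname{diag}(d_1,\dots,d_n)$. Let $e=(1,\dots,1)^{\mathrm T}$ and $u=A^{-1}e=e+Be+B^2e+\cdots$. Then

$$u>0,\qquad Au=e>0,\qquad \widetilde Au=(I+S)e>0. \tag{2.4}$$

Thus $Du\le B'u<u$, so $0\le d_i<1$ and $(I-D)^{-1}\ge I$. The six iteration matrices of [9] are the Jacobi type matrices

$$B,\qquad B',\qquad \widetilde B=(I-D)^{-1}(L'+U')\ge0,$$

and the Gauss–Seidel type matrices

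$$H=(I-L)^{-1}U,\qquad H'=(I-L')^{-1}(D+U'),\qquad \widetilde H=(I-D-L')^{-1}U'.$$

For $X\ge0$ with strictly lower triangular part $X_{\mathrm L}$, define $G(X)=(I-X_{\mathrm L})^{-1}(X-X_{\mathrm L})\ge0$. Then

$$H=G(B),\qquad H'=G(B'),\qquad \widetilde H=G(\widetilde B).$$

The vector $v=G(X)x$ solves $v=X_{\mathrm L}v+(X-X_{\mathrm L})x$. It is therefore obtained from $x$ by overwriting $x_i$ with $(Xx)_i$, successively for $i=1,\dots,n$. If $E_i$ has a one in position $(i,i)$ and zeros elsewhere, this says

$$G(X)=(I-E_nC)\cdots(I-E_1C),\qquad C=I-X. \tag{2.5}$$

**Lemma 2.1.** *Let $X,Y\ge0$ and $C=I-X$, and suppose that $I-Y=QC$ with $Q\ge I$. If $Cx\ge0$, then*

$$Y^kx\le X^kx,\qquad G(Y)^kx\le G(X)^kx,\qquad k=1,2,\dots. \tag{2.6}$$

*If $Cu\ge0$ for some $u>0$, then $\rho(Y)\le\rho(X)$ and $\rho(G(Y))\le\rho(G(X))$.*

**Proof.** Let $E$ be diagonal with entries $0$ or $1$. The matrices

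$$I-EQC=(I-E)+EY,\qquad I-CE=(I-E)+XE$$

are nonnegative. So if $v\le x$ and $Cx\ge0$, then

$$(I-EQC)v\le(I-EQC)x\le(I-EC)x,\qquad C(I-EC)x=(I-CE)Cx\ge0.$$

In other words, the conditions $v\le x$ and $Cx\ge0$ persist when $v$ is multiplied by $I-EQC$ and $x$ by $I-EC$. Start from $v=x$. Taking $E=I$ repeatedly gives the first inequality in (2.6). Taking $E=E_1,\dots,E_n$ cyclically gives the second, by (2.5). For the last assertion put $x=u$ and use (F3). □

**Lemma 2.2.** *Let $X\ge0$ have $\rho(X)<1$ and largest diagonal entry $d$. Then $\rho(G(X))\le\rho(X)$, and the inequality is strict if $\rho(X)>d$.*

**Proof.** We may assume $h=\rho(G(X))>0$. By (F1) there is $0\ne z\ge0$ with

$$hz=hX_{\mathrm L}z+(X-X_{\mathrm L})z.$$

If $h\ge1$, this gives $z\le Xz$, contrary to (F2). Hence $\theta=h^{1/n}<1$. For $w_i=\theta^{-i}z_i$ the equation becomes

$$hw_i=\sum_{j<i}\theta^{\,n+j-i}x_{ij}w_j+x_{ii}w_i+\sum_{j>i}\theta^{\,j-i}x_{ij}w_j\le\theta(Xw)_i+(1-\theta)d\,w_i,$$

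because every exponent is at least $1$. By (F2), $h\le\theta\rho(X)+(1-\theta)d$. Since $d\le\rho(X)$, both assertions follow. □

We now state and prove the comparison theorem.

**Theorem 2.1.** *Let $A$ be a nonsingular M-matrix with unit diagonal, $n\ge2$, and let $S$ satisfy (2.3).*

(a) *For every $x$ with $Ax\ge0$, in particular for the positive vector $x=A^{-1}e$,*

$$B'x\le Bx,\qquad H'x\le Hx. \tag{2.7}$$

*Moreover,*

$$\rho(\widetilde B)\le\rho(B')\le\rho(B)<1, \tag{2.8}$$

$$\rho(\widetilde H)\le\rho(H')\le\rho(H)<1, \tag{2.9}$$

$$\rho(\widetilde H)\le\rho(\widetilde B),\qquad \rho(H')\le\rho(B'),\qquad \rho(H)\le\rho(B). \tag{2.10}$$

*The first two relations in (2.10) are both equalities if and only if $\rho(\widetilde B)=0$. The third is strict unless $\rho(B)=0$.*

(b) *If $A$ is irreducible, then so is $B$, and $\rho(H)<\rho(B)$. If in addition $S\ne0$, then $\rho(B')<\rho(B)$, and for every $x$ with $Ax>0$ we have $(B'x)_i<(Bx)_i$ in each row $i$ in which $S$ is nonzero.*

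**Proof.** (a) (2.7)–(2.9): Apply Lemma 2.1 with

$$(X,Y,Q)=(B,\;B',\;I+S)\qquad\text{and}\qquad (X,Y,Q)=(B',\;\widetilde B,\;(I-D)^{-1}).$$

The vector $u$ of (2.4) serves in both cases. This gives everything except $\rho(H)<1$, which follows from (2.10).

(a) (2.10): By (2.8), Lemma 2.2 applies to $\widetilde B$, $B'$ and $B$, and gives the three inequalities. As $\widetilde B$ and $B$ have zero diagonal, the first is strict if $\rho(\widetilde B)>0$ and the third is strict if $\rho(B)>0$.

Suppose now that $\rho(\widetilde B)=0$. Then $\rho(\widetilde H)=0$, and the directed graph of $\widetilde B$, which is that of $L'+U'$, has no cycle. Only the identity permutation therefore contributes to the determinants

$$\det(\lambda I-B')\qquad\text{and}\qquad\det(\lambda I-H')=\det(\lambda I-\lambda L'-D-U').$$

Both equal $\prod_i(\lambda-d_i)$, so $\rho(H')=\rho(B')$.

(b) The matrices $A$ and $B$ have the same off-diagonal pattern, so $B$ is irreducible. By (F1), $By=\rho(B)y$ for some $y>0$. Hence $\rho(B)>0$, and $\rho(H)<\rho(B)$ by (a). The componentwise assertion is immediate from $Bx-B'x=SAx$.

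For the remaining inequality we pair left and right eigenvectors, as in [11, Lemma 2.11]. Take $0\ne w\ge0$ with $w^{\mathrm T}B'=\rho(B')w^{\mathrm T}$. From $B-B'=SA$ we get

$$\bigl(\rho(B)-\rho(B')\bigr)\,w^{\mathrm T}y=\bigl(1-\rho(B)\bigr)\,w^{\mathrm T}Sy.$$

If $\rho(B')=\rho(B)$, then $w^{\mathrm T}S=0$. It follows that $w^{\mathrm T}B=w^{\mathrm T}B'=\rho(B)w^{\mathrm T}$, so $w>0$ by (F1), and hence $S=0$. □

In [9] the matrix $A$ is assumed irreducible from the outset, and $S\ne0$ follows from the assumption made there that the elimination changes $A$. Thus Theorem 2.1 above contains Theorem 2.1 of [9]. We remark that (2.6) gives more than was required: $0\le\widetilde H^kx\le (H')^kx\le H^kx$ for all $k$ whenever $Ax\ge0$, and likewise for the Jacobi type matrices.

## 3. Preconditioners eliminating several entries per row

For each $i$ let $K_i\subseteq\{1,\dots,n\}\setminus\{i\}$ be the set of positions to be eliminated from row $i$. Subscripts $K_i$ will denote subvectors and submatrices. Row $i$ of $S$ is zero outside $K_i$, and the requirement $\widetilde a_{ij}=0$ for $j\in K_i$ determines the rest of it:

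$$S_{i,K_i}=-A_{i,K_i}\,(A_{K_i,K_i})^{-1}=B_{i,K_i}\,(I-B_{K_i,K_i})^{-1}. \tag{3.1}$$

The inverse exists because $\rho(B_{K_i,K_i})\le\rho(B)<1$. This is the preconditioner of [9, Section 3].

**Theorem 3.1.** *Let $A$ be a nonsingular M-matrix with unit diagonal, $n\ge2$, and let $S$ be given by (3.1). Then $S$ satisfies (2.3), so Theorem 2.1 applies to it. Row $i$ of $S$ is nonzero if and only if $a_{ij}\ne0$ for some $j\in K_i$.*

**Proof.** The Neumann series gives $(I-B_{K_i,K_i})^{-1}\ge0$, so $S\ge0$. If $j\in K_i$, then $b'_{ij}=0$ by construction. If $j\notin K_i$, then $s_{ij}=0$, and (2.1) gives $b'_{ij}=(B+SB)_{ij}\ge0$. The last assertion is clear from (3.1). □

This proves Theorem 3.1 of [9]. The positivity of the diagonal of $\widetilde A$, obtained there from Schur complements, is already contained in (2.4).

## 4. Equality cases and examples

Two phrases in the theorems of [9] admit more than one reading. We show that no valid reading has been lost.

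The first phrase says that the equalities in (2.10) hold if and only if $\rho(\widetilde B)=0$. We have proved this for the two equalities taken together, which is what the proof in [9] addresses, and for $\rho(\widetilde H)=\rho(\widetilde B)$ alone. For $\rho(H')=\rho(B')$ alone, it is true in the setting of [9, Theorem 2.1] and false in that of [9, Theorem 3.1].

**Proposition 4.1.** *Let $A$ in (1.1) be irreducible, and let one entry $a_{ik_i}$ be eliminated from each row. If $\rho(\widetilde B)>0$, then $\rho(H')<\rho(B')$.*

**Proof.** By Lemma 2.2 it suffices to show that $\rho(B')>d=\max_id_i$. If $d=0$, then $B'=\widetilde B$ and this is the hypothesis. Otherwise choose $i$ with $d_i=d$ and put $l=k_i$, so that $d=b_{il}b_{li}>0$. We have $n\ge3$, since $\widetilde B=0$ for $n=2$. Irreducibility gives $j\notin\{i,l\}$ with $b_{ij}+b_{lj}>0$, and then $b'_{ij}>0$ by (2.2).

Take a walk from $j$ to $i$ in the graph of $B$ and append the step $i\to l$. By (2.2), a step $p\to q$ with $q\ne k_p$ is an edge of $B'$, and a step $p\to k_p$ merged with the following step is also an edge of $B'$. Reading the walk in this way never skips two consecutive vertices, so $j$ leads to $i$ or to $l$ in the graph of $B'$.

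If $k_l\ne i$, then $b'_{li}>0$, so $i$ and $j$ lie on a common closed walk. If $k_l=i$, then $d_l=d$ and $b'_{lj}>0$, so $j$ lies on a closed walk with $i$ or with $l$. In either case $B'$ has an irreducible principal submatrix of order at least two with $d$ on its diagonal. The positive eigenvector of this submatrix shows that its spectral radius exceeds $d$. Hence $\rho(B')>d$ by (F2). □

**Example 4.1.** Let

$$B=\frac13\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad K_1=\{2,3\},\quad K_2=K_3=\{1\}.$$

The matrix $A=I-B$ is irreducible and strictly diagonally dominant. Formula (3.1) gives $S=B$, and so

$$B'=\frac19\begin{pmatrix}2&0&0\\0&1&1\\0&1&1\end{pmatrix}.$$

Here $\rho(B')=2/9$. The first unit vector is an eigenvector of $H'$ for $2/9$, so $\rho(H')=\rho(B')$ by (2.10). However, $\rho(\widetilde B)=1/8>0$.

The second phrase says that $B'x\le Bx$ is strict for irreducible $A$. By Theorem 2.1(b), with $x=A^{-1}e$, we have $B'x\ne Bx$ whenever $S\ne0$, and strict inequality in every component whenever each row has a nonzero entry eliminated. Nothing more can hold, because a zero row of $S$ makes the corresponding rows of $B'$ and $B$ identical.

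**Example 4.2.** Take the matrix of Example 4.1 with $k_1=2$, $k_2=3$, $k_3=1$. The assumptions of [9] are satisfied, but $a_{23}=0$, so the second row of $S$ vanishes. Hence $(B'x)_2=(Bx)_2$ for every $x$. Nevertheless $\rho(B')<\rho(B)$, by Theorem 2.1(b).
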